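\documentclass[smallextended]{svjour3}
\usepackage{amsmath,amssymb}
\newcommand{\FF}{\mathrm{ff}}
\newcommand{\PM}{\mathrm{pm}}
\newcommand{\ABJ}{\mathcal{A}_{\mathrm{BJ}}}
\newcommand{\ABJS}{\mathcal{A}_{\mathrm{BJS}}}
\newcommand{\SBJ}{S_{\mathrm{BJ}}}
\newcommand{\SBJS}{S_{\mathrm{BJS}}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\tsum}{\sum\nolimits'}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Robust preconditioners for Stokes--Darcy problems with the Beavers--Joseph condition and MAC scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Field-of-values bounds on rectangles and their limits}
\titlerunning{Preconditioners for the Beavers--Joseph coupling}
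\institute{}
\maketitle

\begin{abstract}
The original Beavers--Joseph condition makes discrete Stokes--Darcy problems non-symmetric, and the standard coercivity argument requires a small slip coefficient $\alpha$. Parameter-robust preconditioners have therefore been analysed for Saffman's simplification. We study the original condition for the MAC scheme of Strohbeck and Rybak on two rectangles with a uniform square grid. The permeability is constant and diagonal with $k_{xx}\le k_{yy}$, which includes isotropic media. We prove that the field of values of the interface Schur complement, relative to that of Saffman's model, lies in the disc of radius $\sqrt3/2$ around one, for all grid widths, viscosities, such permeabilities and aspect ratios. This holds for every $\alpha>0$ if the flux is prescribed on the lateral sides of the porous medium, and for $\alpha\le3\sqrt2$ if the pressure is prescribed there. Under the same assumptions, the scheme is uniquely solvable and uniformly stable with respect to the free-flow force. Moreover, GMRES with a block triangular preconditioner, built from exact subdomain solves, converges in a weighted norm at a rate depending only on the aspect ratio. Some restriction on the anisotropy is necessary: for every ratio $k_{xx}/k_{yy}>(\sqrt{33}-1)/2$, uniform stability fails for suitable $\alpha$ and permeabilities of order $h^2$, where $h$ is the grid width.
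\end{abstract}

\section{Introduction}
Flow over a permeable bed occurs in filters, river beds and karst aquifers. It is commonly modelled by the Stokes equations above the bed and Darcy's law inside it. Beavers and Joseph~\cite{BJ} found that the shear stress on the interface is proportional to the difference of the two tangential velocities, and they measured slip coefficients $\alpha$ between $0.1$ and $4$. Saffman~\cite{Saffman} dropped the porous-medium velocity from this law. His version gives a symmetric problem with a positive energy, whereas the original law adds a term of no definite sign.

Cao, Gunzburger, Hua and Wang~\cite{CGHW} proved well-posedness of the steady problem with the original condition for sufficiently small $\alpha$. Its solvability is studied further in~\cite{HouQin}, its distance from Saffman's model at small Darcy numbers in~\cite{CaoWang}, and Robin--Robin iterations for it in~\cite{RR}. A related smallness condition, involving unknown trace constants, appears for generalised interface laws in~\cite{EDR}.

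The theory of preconditioning is well developed for Saffman's model. Block and constraint preconditioners are analysed in~\cite{Cai,CLS,BeikBenzi} for finite elements and in~\cite{GreifHe,ChaoLi} for staggered grids (MAC scheme). Independence of the physical parameters is achieved with fractional operators on the interface in~\cite{Boon,BKKM} and without them in~\cite{BHW,HKLR}. We are not aware of a corresponding theorem for the original condition.

Strohbeck and Rybak~\cite{SR} introduced a MAC scheme for both conditions, with numerically observed second order, and three preconditioners for it. Their clustering results for the block diagonal and block triangular preconditioners assume that the non-symmetric entries are small. They leave the field-of-values analysis, which would guarantee convergence of GMRES, to later work. Their iteration counts also grow as the permeability decreases, for the constraint preconditioner from 21 to 116.

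In this paper, we prove a field-of-values bound with a universal constant for this scheme. We work on rectangles with square cells and assume $k_{xx}\le k_{yy}$. After reduction to the normal velocity $V$ on the interface, the Schur complements for the Beavers--Joseph (BJ) and the Beavers--Joseph--Saffman (BJS) condition satisfy
\[
|\langle(\SBJ-\SBJS)V,V\rangle|\le\tfrac{\sqrt3}{2}\,\langle \SBJS V,V\rangle .
\]
For a porous bed between impermeable side walls, this holds without any restriction on $\alpha$, the Darcy number or the grid width. For the pressure boundary conditions used in~\cite{SR}, it holds for $\alpha\le3\sqrt2\approx4.24$, which covers the range measured in~\cite{BJ}. In both cases it yields stability and a preconditioner, with exact subdomain solves, that is robust in all these parameters. We also show that the scheme can lose uniform stability if $k_{xx}/k_{yy}>2.372\ldots$, through a resonance at the grid scale.

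The proof does not treat the non-symmetric term as small. It uses the fact that normal and tangential surface loads on an incompressible half-plane do not interact, which is classical in contact mechanics~\cite{Johnson}. The side walls, the lid and the grid each destroy this decoupling, and we bound all three effects explicitly.

We state the model and the scheme in section~\ref{sec:model} and define the preconditioners in section~\ref{sec:prec}. Section~\ref{sec:fov} contains the field-of-values analysis. The loss of stability is proved in section~\ref{sec:ortho}, and section~\ref{sec:concl} lists the remaining questions.

\section{Model formulation}\label{sec:model}
The free-flow region is $\Omega_\FF=(0,L)\times(0,H)$ and the porous medium is $\Omega_\PM=(0,L)\times(-H_\PM,0)$. They meet at $\Sigma=(0,L)\times\{0\}$. The viscosity $\mu$, the slip coefficient $\alpha$ and the entries of $\mathsf K=\operatorname{diag}(k_{xx},k_{yy})$ are positive constants.

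\subsection{Mathematical model}
With $\mathbf v=(u,v)$ and $\mathsf T=\mu(\nabla\mathbf v_\FF+\nabla\mathbf v_\FF^\top)-p_\FF\mathsf I$, the equations are
\begin{align*}
-\nabla\cdot\mathsf T&=\mathbf f_\FF,& \nabla\cdot\mathbf v_\FF&=0&&\text{in }\Omega_\FF,\\
\mathbf v_\PM&=-\mu^{-1}\mathsf K\nabla p_\PM,& \nabla\cdot\mathbf v_\PM&=f_\PM&&\text{in }\Omega_\PM .
\end{align*}
On $\Sigma$ we impose
\begin{equation}\label{eq:IC}
v_\FF=v_\PM,\qquad -\mathsf T_{yy}=p_\PM,\qquad
\mathsf T_{xy}=\frac{\mu\alpha}{\sqrt{k_{xx}}}\,(u_\FF-u_\PM).
\end{equation}
The last equation is the BJ condition. Omitting $u_\PM$ gives the BJS condition.

The velocity is prescribed on $\partial\Omega_\FF\setminus\Sigma$ and the pressure on the bottom of $\Omega_\PM$. On the two lateral sides of $\Omega_\PM$ we distinguish two cases:
\begin{description}
\item[(N)] the normal flux is prescribed;
\item[(D)] the pressure is prescribed, as in~\cite{SR}.
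\end{description}

\subsection{Discretisation}
We use square cells of width $h$, with integers $n=L/h\ge2$, $m=H/h\ge2$ and $l=H_\PM/h\ge1$. Known boundary values are moved to the right-hand side. We measure lengths in units of $h$ and pressures in units of $\mu/h$. This is a diagonal scaling of the system, the same for both conditions, which replaces $\mathsf K$ by $\mathsf K/h^2$ and leaves $\alpha$ unchanged. From now on,
\[
h=\mu=1,\qquad \beta=\alpha/\sqrt{k_{xx}},\qquad \rho=\sqrt{k_{xx}/k_{yy}}.
\]

A discrete velocity $w$ consists of values $u_{i,j+1/2}$ on vertical faces, values $v_{i+1/2,j}$ on horizontal faces, and tangential values $U_i$ at the vertices of $\Sigma$. We have $u=U=0$ for $i\in\{0,n\}$ and $v=0$ for $j=m$. We call $U$ the tangential trace and $V=(v_{i+1/2,0})_i$ the normal trace of $w$. The traces of $w'$ are $U',V'$, and so on. Both pressures live at cell centres. The pressure $p_\PM$ has additional values $P$ at the midpoints of the faces on $\Sigma$.

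The differences $\delta_x,\delta_y$ are centred. On the boundary they are taken over half a cell, e.g.\ $\delta_yu=2(u_{i,1/2}-U_i)$ on $\Sigma$ and $\delta_xv=2v_{1/2,j}$ for $i=0$. The symbol $\tsum$ denotes a sum with weight $1/2$ at boundary points and $1/4$ at corners. We define Hermitian forms by
\begin{align*}
\fa(w,w)&=2\sum_{\text{cells}}\big(|\delta_xu|^2+|\delta_yv|^2\big)+\tsum_{\text{vertices}}|\delta_yu+\delta_xv|^2,\\
\fd(p,p)&=k_{xx}\tsum_{\text{vertical faces}}|\delta_xp|^2+k_{yy}\tsum_{\text{horizontal faces}}|\delta_yp|^2 ,
\end{align*}
on $\Omega_\FF$ and $\Omega_\PM$, respectively. In case (N) the lateral boundary faces are omitted from $\fd$. Both forms are positive definite. Vectors may be complex, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean.

With $\dv w=\delta_xu+\delta_yv$, the scheme reads
\begin{align}
\fa(w,w')+\beta\langle U-z,U'\rangle-\langle p_\FF,\dv w'\rangle-\langle P,V'\rangle&=f(w'),\label{eq:mom}\\
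-\dv w&=g_\FF,\label{eq:div}\\
-\langle V,P'\rangle-\fd(p_\PM,p')&=g_\PM(p')\label{eq:darcy}
\end{align}
for all $w'$ and $p'$. For the BJS condition $z=0$. For the BJ condition $z=-k_{xx}\delta_xP$ at the interior vertices of $\Sigma$. We denote the matrices by $\ABJS$ and $\ABJ$.

Unit test vectors give the finite volume stencils of~\cite{SR}, including the half control volumes on $\Sigma$. The non-symmetric entries are $\pm\alpha k_{xx}/\sqrt{k_{xx}}$, as Darcy's law requires. The stencil printed in~\cite{SR} has $k_{yy}$ in the numerator, which is the same for isotropic media.

We use the inf-sup stability of the MAC scheme~\cite{Shin,GHLM} in the following form. For every cell function $g$ with zero sum there is a velocity $w$ with
\begin{equation}\label{eq:infsup}
U=0,\quad V=0,\quad \dv w=g,\quad \fa(w,w)\le C\|g\|^2,
\end{equation}
where $C$ depends only on $H/L$.

\section{Preconditioners}\label{sec:prec}
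We first reduce both systems to the interface (section~\ref{sec:red}) and then define two preconditioners for $\ABJ$ (section~\ref{sec:two}).

\subsection{Interface Schur complements}\label{sec:red}
Let $\cV\subset\mathbb C^n$ be the vectors with zero sum. Let $\cW$ be the divergence-free velocities, and $\cW_0$ those among them with $V=0$. The elements of $\cW$ are given by $u=\delta_y\Psi$, $v=-\delta_x\Psi$ and an arbitrary $U$, where the vertex function $\Psi$ vanishes on the side walls and the lid. Hence the normal trace maps $\cW$ onto $\cV$.

For $g_\PM=0$ and given $V\in\mathbb C^n$, equation~\eqref{eq:darcy} determines $p_\PM$. We write
\[
P=-ZV,\qquad TV=k_{xx}\delta_xZV .
\]
The matrix $Z$ is symmetric positive definite with $\langle ZV,V\rangle=\fd(p_\PM,p_\PM)$. The vector $TV$ is the tangential Darcy velocity. The energy dissipated in the two regions is
\[
\en{w}^2=\fa(w,w)+\langle ZV,V\rangle .
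\]

We split the unknowns and the test vectors into the component of $V$ in $\cV$ (index $\Sigma$) and everything else, including the mean of $V$ (index $I$):
\[
\mathcal A=\begin{pmatrix}A_{II}&A_{I\Sigma}\\A_{\Sigma I}&A_{\Sigma\Sigma}\end{pmatrix},\qquad \mathcal A\in\{\ABJS,\ABJ\}.
\]
The block $A_{II}$ is invertible, because a system with it is solved as follows.
\begin{enumerate}
\item The sum of the equations~\eqref{eq:div} gives the mean of $V$.
\item One Darcy solve~\eqref{eq:darcy} gives $p_\PM$ and $z$.
\item One Stokes solve with prescribed $V$ gives $w$, and $p_\FF$ up to a constant.
\item Equation~\eqref{eq:mom} with constant $V'$ fixes this constant.
\end{enumerate}
Let $\SBJS$ and $\SBJ$ be the Schur complements $A_{\Sigma\Sigma}-A_{\Sigma I}A_{II}^{-1}A_{I\Sigma}$ on $\cV$.

For $V'\in\cV$, let $w'=\cH V'$ minimise $\fa(w',w')+\beta\|U'\|^2$ among the elements of $\cW$ with normal trace $V'$. Then
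\begin{equation}\label{eq:orth}
\fa(\tilde w,w')+\beta\langle\tilde U,U'\rangle=0\qquad\text{for all }\tilde w\in\cW_0 .
\end{equation}
Solve the homogeneous $I$-equations for given $V\in\cV$ and test~\eqref{eq:mom} with $w'=\cH V'$. This gives
\begin{equation}\label{eq:S}
\langle\SBJ V,V'\rangle=\fa(w,w')+\beta\langle U-TV,U'\rangle+\langle ZV,V'\rangle .
\end{equation}
By~\eqref{eq:orth}, this identity holds for \emph{every} $w\in\cW$ with normal trace $V$. For $\SBJS$ the term $TV$ is absent. Consequently
\begin{gather}
\|V'\|_S^2:=\langle\SBJS V',V'\rangle=\en{w'}^2+\beta\|U'\|^2,\label{eq:normS}\\
\langle(\SBJ-\SBJS)V,V'\rangle=-\beta\langle TV,U'\rangle.\label{eq:diff}
\end{gather}
In particular, $\SBJS$ is symmetric positive definite and $\ABJS$ is invertible.

\subsection{Exact preconditioners}\label{sec:two}
The first preconditioner is $\ABJS$ itself. The corresponding stationary iteration for $\ABJ\mathbf x=\mathbf b$ is
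\begin{equation}\label{eq:dc}
\mathbf x^{\nu+1}=\mathbf x^\nu+\ABJS^{-1}(\mathbf b-\ABJ\mathbf x^\nu).
\end{equation}
It takes $u_\PM$ in~\eqref{eq:IC} from the previous iterate, so it needs only a solver for Saffman's model.

The second preconditioner needs no coupled solve. With the blocks of $\ABJ$, we set
\begin{equation}\label{eq:P}
\mathcal P_\Sigma=\begin{pmatrix}A_{II}&A_{I\Sigma}\\0&\hat S\end{pmatrix},\qquad
\hat S=\Pi\big(2L_\Sigma^{1/2}+Z\big)\big|_{\cV}.
\end{equation}
Here $\Pi$ is the orthogonal projection onto $\cV$, and $L_\Sigma=\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{n\times n}$ with the first and last diagonal entries replaced by $3$. The eigenvectors and eigenvalues of $L_\Sigma$ and $Z$ are explicit (section~\ref{sec:modes}), and $\hat S$ does not depend on $\alpha$. Applying $\mathcal P_\Sigma^{-1}$ takes one solve with $\hat S$, one Darcy solve and one Stokes solve. For Saffman's model, the idea of iterating on the interface flux with a fractional preconditioner is due to Boon~\cite{Boon}.

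\section{Field-of-values analysis}\label{sec:fov}
The three theorems of this section hold under the assumption
\begin{equation}\label{eq:A}
k_{xx}\le k_{yy},\qquad\text{and in case (D) also }\alpha\le3\sqrt2 .
\end{equation}
They follow from Lemma~\ref{lem:key}, which bounds the cost of imposing the slip velocity $TV$ on the free flow by three times the energy needed to carry the flux $V$. We start with the Fourier decomposition and three supplementary lemmas.

\subsection{Fourier modes}\label{sec:modes}
For $s\in(0,4]$ we put $\sigma=\sqrt s$ and $t=s/4$, and define $\lambda>0$, $\kappa$, $\theta$ and $c$ by
\begin{gather*}
\sinh\frac\lambda2=\sqrt t,\qquad \kappa=\sinh\lambda=\sigma\sqrt{1+t},\\
\theta=\tanh^2\frac\lambda2=\frac t{1+t}\le\frac12,\qquad c=\coth\lambda=\frac{1+\theta}{2\sqrt\theta}.
\end{gather*}
Note that $s/\kappa=2\sqrt\theta$. An index $a$ refers to $s=s_a=4\sin^2(\xi_a/2)$ with $\xi_a=\pi a/n$.

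Let $\sin_a$ and $\cos_a$ be the functions $\sin(\xi_ax)$ and $\cos(\xi_ax)$, sampled at vertices or at midpoints as the context requires. They are normalised to unit length, with trapezoidal weights at vertices. We expand $w\in\cW$ in two ways, with modes
\begin{align}
u&=\delta\psi_a\cos_a,& U&=U_a\cos_a,& v&=\sigma_a\psi_a\sin_a &&(1\le a\le n),\label{eq:expA}\\
u&=\delta\psi_a\sin_a,& U&=U_a\sin_a,& v&=-\sigma_a\psi_a\cos_a&&(1\le a<n).\label{eq:expB}
\end{align}
Here $\psi_a=\psi_a(j)$ with $\psi_a(m)=0$, and $\delta=\delta_y$. The relation between $u$ and $v$ is forced by $\dv w=0$. Expansion~\eqref{eq:expA} has one more mode, with $v=0$ and $u,U$ independent of $x$. The energy of a mode is
\[
e_s(\psi,U)=4s\sum|\delta\psi|^2+\tsum|\delta^2\psi+s\psi|^2,
\]
where $\delta^2\psi(0)=2(\psi(1)-\psi(0)-U)$ and $\delta^2\psi(m)=2\psi(m-1)$.

The modes~\eqref{eq:expA} are $\fa$-orthogonal, because $\delta_x\sin_a=\sigma_a\cos_a$ holds also at the wall vertices. The modes~\eqref{eq:expB} are orthogonal for $\fa-\fa_{\rm wall}$, where
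\[
\fa_{\rm wall}(w,w)=2\tsum_j\big(|v_{1/2,j}|^2+|v_{n-1/2,j}|^2\big)
\]
is the contribution of the wall vertices. Thus, for either expansion,
\begin{equation}\label{eq:lower}
\fa(w,w)\ge\sum_{a\ge1}e_{s_a}(\psi_a,U_a).
\end{equation}
We write $X=\kappa\psi(0)$. The coefficients of $V$ then satisfy $|X_a|^2=(1+t_a)|V_a|^2$.

The matrix $L_\Sigma$ has eigenvectors $\sin_a$ and eigenvalues $s_a$. The matrix $Z$ has eigenvectors $\sin_a$ in case (D) and $\cos_a$ in case (N). For $a\ge1$ the corresponding Darcy pressure has the profile $\sinh(\lambda'(y+l))$, where $\sinh(\lambda'/2)=\rho\sqrt t$. Its interface value is $\sinh(l\lambda')\cosh(\lambda'/2)$ and its half-cell difference on $\Sigma$ is $2\cosh(l\lambda')\sinh(\lambda'/2)$. The eigenvalue is therefore
\begin{equation}\label{eq:Z}
Z(s)=\frac{\tanh(l\lambda')}{2k_{yy}\tanh(\lambda'/2)}=\frac{\tau\sqrt{1+t}}{k_{xx}\sigma},\qquad
\tau=\rho\sqrt{\frac{1+\rho^2t}{1+t}}\,\tanh(l\lambda').
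\end{equation}
Using~\eqref{eq:expA} in case (D) and~\eqref{eq:expB} in case (N), we obtain at the interior vertices
\begin{equation}\label{eq:T}
TV=\sum_a\tau_aX_a\cos_a\quad\text{(D)},\qquad TV=\sum_a\tau_aX_a\sin_a\quad\text{(N)}.
\end{equation}
If $\rho\le1$, then $\tau\le1$.

Finally, the solutions of $\delta^2\phi=s\phi$ with $\phi(0)=1$ and $\phi(m)=\pm1$ are
\[
\phi_+(j)=\frac{\cosh(\lambda(m/2-j))}{\cosh(\lambda m/2)},\qquad
\phi_-(j)=\frac{\sinh(\lambda(m/2-j))}{\sinh(\lambda m/2)} .
\]
They are orthogonal for $\tsum$. Put $\gamma_+=\tanh(\lambda m/2)$ and $\gamma_-=\coth(\lambda m/2)$. The geometric sum $\tsum\cosh(\lambda(m-2j))=c\sinh(\lambda m)$ gives
\begin{equation}\label{eq:N}
N_\pm:=\tsum\phi_\pm^2=c\gamma_\pm+\frac m2(1-\gamma_\pm^2).
\end{equation}
We set $\Lambda=1/N_++1/N_-$.

\subsection{Supplementary lemmas}
The first lemma accounts for the lid and the grid.

\begin{lemma}\label{lem:mode}
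For all $s\in(0,4]$, all $U$ and all $\psi$ with $\psi(m)=0$,
\[
\text{(i)}\quad e_s(\psi,U)\ge\frac{2\sigma}{\sqrt{1+t}}\,|\sigma\psi(0)|^2,\qquad
\text{(ii)}\quad e_s(\psi,U)\ge(1-\theta^2)\Lambda|X|^2 .
\]
\end{lemma}
\begin{proof}
For any sequence $\phi$, summation by parts yields
\begin{equation}\label{eq:green}
\begin{aligned}
\tsum(\delta^2\psi)\phi&=-U\phi(0)-\sum\delta\psi\,\delta\phi\\
&=-U\phi(0)+\psi(0)\big(\phi(1)-\phi(0)\big)+\sum_{j=1}^{m-1}\psi\,\delta^2\phi .
\end{aligned}
\end{equation}
Let $\omega=\delta^2\psi-s\psi$. The first line with $\phi=\bar\psi$ shows that
\begin{equation}\label{eq:vort}
e_s(\psi,U)=\tsum|\omega|^2-8\sqrt\theta\,\re(U\bar X).
\end{equation}
If $\delta^2\phi=s\phi$ on $\mathbb Z$, the second line gives
\begin{equation}\label{eq:moment}
\tsum\omega\phi=-U\phi(0)+\tfrac12\psi(0)\big(\phi(1)-\phi(-1)\big).
\end{equation}

(i) For $\phi(j)=e^{-\lambda j}$ the right-hand side of~\eqref{eq:moment} is $-(U+X)$, and $\tsum\phi^2\le c/2$. The Cauchy--Schwarz inequality and $8\sqrt\theta=4(1+\theta)/c$ give
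\[
e_s\ge\frac2c\big(|U|^2+|X|^2-2\theta\re(U\bar X)\big)\ge\frac2c(1-\theta^2)|X|^2=4\sqrt\theta\,|\sigma\psi(0)|^2 .
\]
This is (i), since $4\sqrt\theta=2\sigma/\sqrt{1+t}$.

(ii) For $\phi=\phi_\pm$ the right-hand side of~\eqref{eq:moment} is $-(U+\gamma_\pm X)$. Bessel's inequality gives
\begin{equation}\label{eq:Q}
\begin{aligned}
e_s&\ge\sum_\pm\frac{|U+\gamma_\pm X|^2}{N_\pm}-8\sqrt\theta\re(U\bar X)\\
&=:\Lambda|U|^2+2\Gamma\re(U\bar X)+\Lambda'|X|^2 .
\end{aligned}
\end{equation}
For later use we note that equality holds if $\psi$ minimises $e_s$ for given $U$ and $X$. Indeed, then $\delta^2\omega=s\omega$ for $0<j<m$, so $\omega$ is a combination of $\phi_+$ and $\phi_-$.

Put $x=\lambda m$, $c_m=\coth x$, $d_m=1/\sinh x$ and $r=md_m/c$. Then $r\le xd_m<1$, $\gamma_\pm=c_m\mp d_m$ and $N_\pm=c\gamma_\pm(1\pm r)$. Hence
\begin{equation}\label{eq:coef}
(\Lambda,\ \Lambda',\ \Gamma)=\frac2{c(1-r^2)}\big(c_m-rd_m,\ \ c_m+rd_m,\ \ r^2-\theta(1-r^2)\big).
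\end{equation}
The minimum of~\eqref{eq:Q} over $U$ is $(\Lambda'-\Gamma^2/\Lambda)|X|^2$. So it suffices to show $\Lambda\Lambda'-(1-\theta^2)\Lambda^2\ge\Gamma^2$, that is,
\[
\theta^2(c_m-rd_m)^2+2rd_m(c_m-rd_m)\ge\big(r^2-\theta(1-r^2)\big)^2 .
\]
The right-hand side is at most $\theta^2(1-r^2)+r^4$. Since $c_m^2=1+d_m^2$,
\[
(c_m-rd_m)^2=1-r^2+(d_m-rc_m)^2\ge1-r^2 .
\]
Since $r\le xd_m$,
\[
2d_m(c_m-rd_m)\ge d_m^3(\sinh2x-2x)\ge x^3d_m^3\ge r^3 .
\]
These two bounds prove (ii).\hfill\qed
\end{proof}

For the next lemma let $\eta_b=\pi b/m$ and $s_b'=4\sin^2(\eta_b/2)$. Let $J_+$ be the odd and $J_-$ the even integers $b$ with $0<b<m$. Summing $(s-\delta^2)\phi_\pm=0$ against $\sin(\eta_bj)$, we find
\begin{equation}\label{eq:sine}
\sum_{j=1}^{m-1}\phi_\pm(j)\sin(\eta_bj)=
\begin{cases}2\sin\eta_b/(s+s_b'),&b\in J_\pm,\\0,&b\in J_\mp.\end{cases}
\end{equation}

\begin{lemma}\label{lem:sums}
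For all $m\ge2$, all $s\in(0,4]$ and both signs,
\[
\text{(i)}\ \ \frac{16}m\sum_{b\in J_\pm}\frac{s\sin^2\eta_b}{(s+s_b')^3}\le\Big(\frac23-\frac\theta2\Big)N_\pm,\qquad
\text{(ii)}\ \ \frac4m\sum_{b\in J_\pm}\frac{1-s_b'/4}{s+s_b'}\le N_\pm .
\]
\end{lemma}
\begin{proof}
We omit the sign and write~\eqref{eq:N} as $N=c\gamma+G$ with $G=\frac m2(1-\gamma^2)$. We have
\[
\frac{d\gamma}{d\lambda}=G,\qquad \frac{dG}{d\lambda}=-m\gamma G,\qquad \frac{dc}{d\lambda}=-\frac1{\kappa^2},\qquad\frac{ds}{d\lambda}=2\kappa .
\]
By~\eqref{eq:sine} and Parseval's identity,
\begin{equation}\label{eq:pars}
N=1+\frac8m\sum_{b\in J}\frac{\sin^2\eta_b}{(s+s_b')^2}.
\end{equation}

(i) By~\eqref{eq:pars} the left-hand side equals
\[
-s\frac{dN}{ds}=\frac{\sqrt\theta}{\kappa^2}\,\gamma+G\Big(m\sqrt\theta\,\gamma-\frac{1+\theta}2\Big).
\]
Here $\sqrt\theta/\kappa^2=c/(\cosh\lambda\,(1+\cosh\lambda))\le c(1-\theta)/2$. After subtracting $(\frac23-\frac\theta2)(c\gamma+G)$, it remains to prove
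\begin{equation}\label{eq:rest}
G\big(m\sqrt\theta\,\gamma-\tfrac76\big)\le\tfrac16c\gamma .
\end{equation}

For the minus sign, $0<-G<c\gamma$ because $N>0$. Moreover, $m\sqrt\theta\,\gamma\ge1$ because $\tanh(m\lambda/2)\le m\tanh(\lambda/2)$. This gives~\eqref{eq:rest}.

For the plus sign, put $x=\lambda m$. Then $G=m\gamma/\sinh x$, $m\sqrt\theta\,\gamma\le x/2$ and $c\ge m/x$. So~\eqref{eq:rest} follows from $3x^2-7x\le\sinh x$. This inequality holds because $x^4\ge32x^2-256$ gives
\[
\frac{\sinh x}x-3x+7\ge8-3x+\frac{x^2}6+\frac{x^4}{120}\ge\frac{13}{30}x^2-3x+\frac{88}{15},
\]
and the last polynomial has negative discriminant.

(ii) We have $N=d(2\kappa\gamma)/ds$. As $s\to0$, the function $2\kappa\gamma$ tends to $E_0=0$ for the plus sign and to $E_0=4/m$ for the minus sign. We integrate~\eqref{eq:pars} from $0$ to $s$ and use $\sin^2\eta_b=s_b'(1-s_b'/4)$. This shows that the left-hand side of (ii) equals
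\[
\frac{2\kappa\gamma-E_0-s}{2s}\le c\gamma-\frac{E_0}{2s},
\]
where we used $\kappa/s\le c$. It remains to check $-G\le E_0/(2s)$. This is clear for the plus sign. For the minus sign, $\sinh(m\lambda/2)\ge m\sqrt t$ gives $-G=m/(2\sinh^2(m\lambda/2))\le2/(ms)$.\hfill\qed
\end{proof}

The third lemma accounts for the no-slip side walls, which prevent separation of variables. It shows that they raise the energy of a tangentially driven flow by a factor of at most three. The proof superposes two Fourier series, a classical device for the clamped plate~\cite{Meleshko}. Bj{\o}rstad~\cite{Bjorstad} used a grid-independent bound on the coupling of two such series in his fast biharmonic solver. We need a bound that holds for every aspect ratio and improves at high frequencies.

\begin{lemma}\label{lem:wall}
For every $z=\sum_{a=1}^{n-1}z_a\sin_a$ there is $w\in\cW_0$ with $U=z$ and
\[
\fa(w,w)\le\sum_a\frac{\Lambda_a|z_a|^2}{1/3+\theta_a/2}.
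\]
\end{lemma}
\begin{proof}
It suffices to treat real $z$. For $w\in\cW_0$, the stream function $\Psi$ vanishes on the whole boundary. The vorticity $\omega=\delta_yu-\delta_xv$ is defined at all vertices and vanishes at the corners. Expansion~\eqref{eq:expB} and identity~\eqref{eq:vort} with $X=0$ give $\fa(w,w)=\tsum\omega^2$, where the wall vertices contribute $\fa_{\rm wall}$.

Let $\Delta$ be the five-point Laplacian. Applying~\eqref{eq:green} in both directions, we obtain for any vertex function $\phi$
\[
\tsum\omega\phi=\sum_{\text{interior}}\Psi\,\Delta\phi-\langle U,\phi(\cdot,0)\rangle .
\]
Now let $w$ minimise $\fa(w,w)$ in $\cW_0$ subject to $U=z$. Varying $\Psi$ shows that $\Delta\omega=0$ at the interior vertices. The choice $\phi=\omega$ then gives
\begin{equation}\label{eq:dual}
\fa(w,w)=-\langle z,\omega(\cdot,0)\rangle .
\end{equation}

A discrete harmonic function is determined by its boundary values. Therefore
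\[
\omega(i,j)=\sum_{a,\pm}x_a^\pm\sin_a(i)\,\phi_{a,\pm}(j)+\sum_{b,\pm}\tilde x_b^\pm\,\tilde\phi_{b,\pm}(i)\sqrt{2/m}\,\sin(\eta_bj),
\]
with $0<a<n$ and $0<b<m$. A tilde on $\phi$, $N$ or $J$ means that $(m,s_a)$ is replaced by $(n,s_b')$. Each of the two families is orthogonal, with squared norms $N_{a,\pm}$ and $\tilde N_{b,\pm}$.

By~\eqref{eq:sine}, the member $(a,\epsilon)$ of the first family is orthogonal to the member $(b,\tilde\epsilon)$ of the second unless $b\in J_\epsilon$ and $a\in\tilde J_{\tilde\epsilon}$. In that case their inner product is
\[
\frac{8\sin\xi_a\sin\eta_b}{\sqrt{nm}\,(s_a+s_b')^2}=\sqrt{R_{ab}\tilde R_{ab}},
\]
where
\[
R_{ab}=\frac{16}m\frac{s_a\sin^2\eta_b}{(s_a+s_b')^3},\qquad \tilde R_{ab}=\frac4n\frac{1-s_a/4}{s_a+s_b'} .
\]
The corresponding cross term in $\tsum\omega^2$ is thus at least $-R_{ab}(x_a^\epsilon)^2-\tilde R_{ab}(\tilde x_b^{\tilde\epsilon})^2$. For fixed $(a,\epsilon)$, the parity of $a$ determines $\tilde\epsilon$, so each $b\in J_\epsilon$ occurs once. The same holds with the two families exchanged. Lemma~\ref{lem:sums} gives
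\[
\sum_{b\in J_\epsilon}R_{ab}\le\Big(\frac23-\frac{\theta_a}2\Big)N_{a,\epsilon},\qquad
\sum_{a\in\tilde J_{\tilde\epsilon}}\tilde R_{ab}\le\tilde N_{b,\tilde\epsilon}.
\]
Consequently
\[
\fa(w,w)\ge\sum_{a,\pm}\Big(\frac13+\frac{\theta_a}2\Big)N_{a,\pm}(x_a^\pm)^2 .
\]
Together with~\eqref{eq:dual} and the Cauchy--Schwarz inequality, this yields
\[
\fa(w,w)=-\sum_az_a(x_a^++x_a^-)\le\Big(\sum_a\frac{\Lambda_az_a^2}{1/3+\theta_a/2}\Big)^{1/2}\fa(w,w)^{1/2},
\]
which is the claim.\hfill\qed
\end{proof}

We now compare the two quantities
\begin{align*}
\cJ(z)&=\min\big\{\fa(w,w)+\beta\|U-z\|^2:\ w\in\cW_0\big\},\\
\cE(V)&=\min\big\{\en w^2:\ w\in\cW\text{ has normal trace }V\big\}.
\end{align*}
By~\eqref{eq:normS}, $\cE(V)\le\|V\|_S^2$.

\begin{lemma}\label{lem:key}
Under assumption~\eqref{eq:A}, $\cJ(TV)\le3\,\cE(V)$ for all $V\in\cV$.
\end{lemma}
\begin{proof}
In case (N) we use expansion~\eqref{eq:expB}. For $0\le\theta\le1/2$,
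\[
\big(\tfrac13+\tfrac\theta2\big)(1-\theta^2)=\tfrac13+\theta\big(\tfrac12-\tfrac\theta3-\tfrac{\theta^2}2\big)\ge\tfrac13 .
\]
Lemma~\ref{lem:wall}, formula~\eqref{eq:T} and $\tau\le1$ therefore give
\[
\cJ(TV)\le3\sum_a(1-\theta_a^2)\Lambda_a|X_a|^2 .
\]
By Lemma~\ref{lem:mode}(ii) and~\eqref{eq:lower}, this is at most $3\,\cE(V)$.

In case (D) we use expansion~\eqref{eq:expA} and take $w=0$ in the definition of $\cJ$. Since $\tau\le1$ and $t\le1$,
\[
\cJ(TV)\le\beta\sum_a\tau_a^2(1+t_a)|V_a|^2\le2\alpha\sum_a\sqrt{\tau_a/k_{xx}}\,|V_a|^2 .
\]
Lemma~\ref{lem:mode}(i), \eqref{eq:lower} and~\eqref{eq:Z} give
\[
\cE(V)\ge\sum_a\Big(\frac{2\sigma_a}{\sqrt{1+t_a}}+\frac{\tau_a\sqrt{1+t_a}}{k_{xx}\sigma_a}\Big)|V_a|^2\ge2\sqrt2\sum_a\sqrt{\tau_a/k_{xx}}\,|V_a|^2 .
\]
Hence $\cJ(TV)\le(\alpha/\sqrt2)\,\cE(V)\le3\,\cE(V)$.\hfill\qed
\end{proof}

\subsection{Bounds for the preconditioned matrices}
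Throughout this section $q=\sqrt3/2$.

\begin{theorem}\label{th:fov}
Under assumption~\eqref{eq:A}, for all $V,V'\in\cV$,
\begin{align}
|\langle(\SBJ-\SBJS)V,V\rangle|&\le q\,\|V\|_S^2,\label{eq:fov}\\
|\langle(\SBJ-\SBJS)V,V'\rangle|&\le\sqrt3\,\|V\|_S\|V'\|_S .\label{eq:bdd}
\end{align}
In particular, $\ABJ$ is invertible.
\end{theorem}
\begin{proof}
Let $w_*$ be the minimiser in $\cE(V')$. It is $\fa$-orthogonal to $\cW_0$. Write $w'=\cH V'=w_*+w_0$ with $w_0\in\cW_0$. By~\eqref{eq:normS},
\[
\fa(w_0,w_0)+\beta\|U'\|^2=\|V'\|_S^2-\cE(V').
\]
Let $\tilde w\in\cW_0$ be the minimiser in $\cJ(TV)$. Adding~\eqref{eq:orth} to~\eqref{eq:diff} and using $\fa(\tilde w,w_*)=0$, we get
\[
\langle(\SBJ-\SBJS)V,V'\rangle=\fa(\tilde w,w_0)+\beta\langle\tilde U-TV,U'\rangle .
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:key} yield
\[
|\langle(\SBJ-\SBJS)V,V'\rangle|^2\le3\,\cE(V)\big(\|V'\|_S^2-\cE(V')\big).
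\]
This implies~\eqref{eq:bdd}. For $V'=V$ the right-hand side is at most $\frac34\|V\|_S^4$, which is~\eqref{eq:fov}. Hence
\begin{equation}\label{eq:coer}
\re\langle\SBJ V,V\rangle\ge(1-q)\|V\|_S^2 .
\end{equation}
So $\SBJ$ is invertible, and since $A_{II}$ is invertible, so is $\ABJ$.\hfill\qed
\end{proof}

In case (D) with $k_{xx}\le k_{yy}$, the same proof gives the radius $(\alpha/(4\sqrt2))^{1/2}$ for any $\alpha$. Thus $\ABJ$ remains invertible for $\alpha<4\sqrt2$.

\begin{theorem}\label{th:dc}
Under assumption~\eqref{eq:A}, the following statements hold.
\begin{enumerate}
\item[(i)] Let $w^\nu$ be the velocity error in iteration~\eqref{eq:dc} and $V^\nu$ its normal trace. For any initial guess and all $\nu\ge0$,
\[
\|V^{\nu+1}\|_S\le2q^\nu\|V^1\|_S,\qquad \en{w^{\nu+2}}\le2\sqrt3\,q^\nu\|V^1\|_S .
\]
\item[(ii)] All eigenvalues of $\ABJ\ABJS^{-1}$ lie in the closed disc of radius $q$ around $1$.
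\item[(iii)] For $g_\FF=0$ and $g_\PM=0$, the solution of the BJ scheme satisfies
\[
\big(\fa(w,w)+\fd(p_\PM,p_\PM)\big)^{1/2}\le14\,\|f\|_*,\qquad
\|f\|_*=\max_{0\ne w'\in\cW}\frac{|f(w')|}{\en{w'}} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\tilde V\in\cV$ and consider the BJS scheme with $f(w')=\beta\langle T\tilde V,U'\rangle$ and $g_\FF=g_\PM=0$. Its velocity minimises $\en w^2+\beta\|U-T\tilde V\|^2$ over $\cW$. Comparing with the elements of $\cW_0$ and using Lemma~\ref{lem:key}, we obtain
\begin{equation}\label{eq:lift}
\en w^2\le\cJ(T\tilde V)\le3\|\tilde V\|_S^2 .
\end{equation}

(i) The two matrices differ only in the term $z$. So for $\nu\ge1$ the error satisfies~\eqref{eq:div} and~\eqref{eq:darcy} with zero data. Thus $V^\nu\in\cV$, and the next error solves the problem just considered with $\tilde V=V^\nu$. Testing it with $\cH V'$ and using~\eqref{eq:S} and~\eqref{eq:diff}, we find
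\[
V^{\nu+1}=MV^\nu,\qquad M=I-\SBJS^{-1}\SBJ .
\]
By~\eqref{eq:fov}, the numerical radius of $M$ in the inner product of $\|\cdot\|_S$ is at most $q$. By Berger's power inequality~\cite{Pearcy}, that of $M^\nu$ is at most $q^\nu$. The norm is at most twice the numerical radius, which proves the first bound. The second follows from~\eqref{eq:lift}.

(ii) An eigenvector of $I-\ABJS^{-1}\ABJ$ for an eigenvalue $\zeta\ne0$ lies in the range of this matrix. By the argument in (i), its normal trace satisfies $V\in\cV$ and $MV=\zeta V$. Also $V\ne0$, since otherwise the next error would vanish. Hence $|\zeta|\le q$. Finally, $\ABJS^{-1}\ABJ$ and $\ABJ\ABJS^{-1}$ are similar.

(iii) Testing~\eqref{eq:mom} with $\cH V$ gives $\langle\SBJ V,V\rangle=f(\cH V)$. Hence $\|V\|_S\le\|f\|_*/(1-q)$ by~\eqref{eq:coer}. The velocity $w$ is the sum of the BJS velocities for the right-hand sides $f$ and $\beta\langle TV,U'\rangle$. The first has norm at most $\|f\|_*$, and~\eqref{eq:lift} bounds the second. The resulting constant is $1+\sqrt3/(1-q)=7+4\sqrt3<14$.\hfill\qed
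\end{proof}

\begin{theorem}\label{th:gmres}
Assume~\eqref{eq:A}. Apply GMRES to $\ABJ\mathbf x=\mathbf b$ with the right preconditioner $\mathcal P_\Sigma$ from~\eqref{eq:P} and the initial guess $\mathcal P_\Sigma^{-1}\mathbf b$. Then all residuals have the form $(0;r_\nu)$ with $r_\nu\in\cV$. If GMRES minimises $\|r\|_{\hat S^{-1}}=\langle\hat S^{-1}r,r\rangle^{1/2}$, then
\[
\|r_\nu\|_{\hat S^{-1}}\le(1-c_0^2)^{\nu/2}\,\|r_0\|_{\hat S^{-1}},
\]
where $c_0\in(0,1)$ depends only on $H/L$.
\end{theorem}
\begin{proof}
We first show that, with $C_0\ge1$ depending only on $H/L$,
\begin{equation}\label{eq:equiv}
2^{-1/2}\langle\hat SV,V\rangle\le\|V\|_S^2\le C_0\langle\hat SV,V\rangle\qquad\text{for all }V\in\cV .
\end{equation}
Write $V=\sum_aV_a\sin_a$, so that $\langle L_\Sigma^{1/2}V,V\rangle=\sum_a\sigma_a|V_a|^2$. The lower bound follows from~\eqref{eq:lower} for expansion~\eqref{eq:expA} and Lemma~\ref{lem:mode}(i).

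For the upper bound, let $w_1$ have $u=U=0$ and
\[
v=\sum_aV_a\sin_a\frac{\sinh(\lambda_a(m-j))}{\sinh(\lambda_am)} .
\]
Each profile $\phi$ in this sum satisfies $\sum|\delta\phi|^2+s\tsum\phi^2=\kappa\coth(\lambda m)$. Since $\kappa_a\le\sqrt2\sigma_a$ and $\lambda_a\ge\sigma_a/\sqrt2\ge1/n$,
\[
\fa(w_1,w_1)\le2\sqrt2\coth(H/L)\sum_a\sigma_a|V_a|^2 .
\]
The divergence of $w_1$ has zero sum, and $\|\dv w_1\|^2\le\fa(w_1,w_1)$. Subtracting the velocity from~\eqref{eq:infsup} with $g=\dv w_1$ gives $w\in\cW$ with traces $U=0$ and $V$. The minimality of $\cH V$ gives $\|V\|_S^2\le\en w^2$, and~\eqref{eq:equiv} follows.

Next,
\[
\ABJ\mathcal P_\Sigma^{-1}=\begin{pmatrix}I&0\\A_{\Sigma I}A_{II}^{-1}&\SBJ\hat S^{-1}\end{pmatrix}.
\]
The first block of the initial residual vanishes, and this matrix preserves that property. So the method is GMRES for $B=\SBJ\hat S^{-1}$. For $r=\hat SV$ we have $\langle\hat S^{-1}Br,r\rangle=\langle\SBJ V,V\rangle$. By~\eqref{eq:bdd}, \eqref{eq:coer} and~\eqref{eq:equiv},
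\[
\re\langle\hat S^{-1}Br,r\rangle\ge c_1\|r\|_{\hat S^{-1}}^2,\qquad \|Br\|_{\hat S^{-1}}\le c_2\|r\|_{\hat S^{-1}},
\]
with $c_1=(1-q)/\sqrt2$ and $c_2=(1+\sqrt3)C_0$. Hence $I-c_1c_2^{-2}B$ has norm at most $(1-c_1^2/c_2^2)^{1/2}$. As in~\cite{EES}, the optimality of GMRES gives the claim with $c_0=c_1/c_2$.\hfill\qed
\end{proof}

The condition number of $\hat S$ is at most $\max\{n,2l\}$, because $2/n\le\sigma_a\le2$ and $1\le2k_{yy}Z(s)\le2l$. If GMRES minimises the Euclidean norm instead, the bound therefore holds in that norm with the extra factor $\max\{n,2l\}^{1/2}$. This adds a logarithmic number of steps, still uniformly in the physical parameters allowed by~\eqref{eq:A}.

\section{Loss of stability for orthotropic media}\label{sec:ortho}
Layered beds are often more permeable along the interface than across it. We show that~\eqref{eq:coer} does not extend to all such media, even as an inf-sup condition. For $t\in(0,1]$ put $\ell=2\tanh\lambda$ and
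\[
\tau_\infty=\rho\sqrt{\frac{1+\rho^2t}{1+t}},\qquad
F(t)=\frac{\tau_\infty}{k_{xx}\kappa}+\frac{\ell}{\ell+\beta}\Big(\ell(1-\theta^2)+\beta(1-\theta\tau_\infty)\Big).
\]
The function $F$ is the symbol of $\SBJ$, in the variable $X$, on two half-planes. Recall that $k_{xx}$ and $k_{yy}$ are measured in units of $h^2$. Keeping them fixed as $n\to\infty$ means that the physical permeability is proportional to $h^2$.

\begin{theorem}\label{th:ortho}
Consider case (N) or (D) with $m=l=n$. Fix $\alpha$ and the scaled permeabilities $k_{xx},k_{yy}$ such that $F(1)<0$. Then there is a constant $C$ such that, for all large $n$,
\[
\min_{0\ne V\in\cV}\ \max_{0\ne V'\in\cV}\frac{|\langle\SBJ V,V'\rangle|}{\|V\|_S\|V'\|_S}\le\frac C{\sqrt n}.
\]
Parameters with $F(1)<0$ exist for a given ratio $k_{xx}/k_{yy}$ if and only if this ratio exceeds $(\sqrt{33}-1)/2$.
\end{theorem}
\begin{proof}
At $t=1$ we have $\theta=1/2$. So $\theta\tau_\infty>1$ is equivalent to $\rho^2(1+\rho^2)>8$, that is, to $\rho^2>(\sqrt{33}-1)/2$. If this fails, then $F(1)>0$. If it holds, then $F(1)<0$ for large $k_{xx}$ and $\beta$, and we take $\alpha=\beta\sqrt{k_{xx}}$.

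Now let $F(1)<0$. Since $F(t)\to\infty$ as $t\to0$, there is a zero $t_0\in(0,1)$. Choose a mode $a$ with $|t_a-t_0|=O(1/n)$. By~\eqref{eq:coef} and~\eqref{eq:Z}, its coefficients $(\Lambda,\Lambda',\Gamma,\tau)$ equal $(\ell,\ell,-\theta\ell,\tau_\infty)$ up to errors that are exponentially small in $n$. Set
\[
X_a=1,\qquad U_a=\frac{\beta\tau-\Gamma}{\Lambda+\beta},\qquad \zeta=\frac{Z(s_a)}{1+t_a}=\frac\tau{k_{xx}\kappa},
\]
and let $\psi_a$ minimise $e_{s_a}$ for these data. The numbers $U_a$ and $e_{s_a}$ are bounded, and $s_a$ and $\zeta$ stay away from zero. The definition of $e_s$ then shows that $\sum|\psi_a|^2=O(1)$.

Let $\tilde w$ be this single mode, of the form~\eqref{eq:expB} in case (N) and~\eqref{eq:expA} in case (D). Let $w'=\cH V'$ have the coefficients $U_a'$, $X_a'$ in the same expansion. Since $\psi_a$ is a minimiser, the polarised form of~\eqref{eq:Q} holds with equality. Hence the mode contributes to~\eqref{eq:S} the amount
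\[
\big(\Lambda U_a+\Gamma+\beta(U_a-\tau)\big)\overline{U_a'}+(\Gamma U_a+\Lambda'+\zeta)\overline{X_a'}=F_n\overline{X_a'} .
\]
Here $F_n$ differs from $F(t_a)$ by an exponentially small error, so $F_n=O(1/n)$. Moreover, $\zeta|X_a'|^2\le\langle ZV',V'\rangle\le\|V'\|_S^2$. It remains to treat the side walls.

In case (N), $w=\tilde w$ belongs to $\cW$, and $\|V\|_S^2\ge\zeta$. By~\eqref{eq:S},
\[
\langle\SBJ V,V'\rangle=F_n\overline{X_a'}+\fa_{\rm wall}(w,w').
\]
The entries of $\cos_a$ are $O(n^{-1/2})$, so $\fa_{\rm wall}(w,w)=O(1/n)$. Since $\fa_{\rm wall}(w',w')\le\|V'\|_S^2$, the claim follows.

In case (D), $\tilde w$ has the stream function $\psi_a\cos_a$ and violates $u=U=0$ on the side walls. Let $w^\circ$ be generated by the values of this stream function and of $\tilde U$ in the columns $i\in\{0,n\}$, extended by zero. Then $w=\tilde w-w^\circ\in\cW$, and~\eqref{eq:S} gives
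\[
\langle\SBJ V,V'\rangle=F_n\overline{X_a'}-\fa(w^\circ,w')+\beta\langle TV^\circ,U'\rangle-\langle ZV^\circ,V'\rangle .
\]
As before, $\fa(w^\circ,w^\circ)$ and $\|V^\circ\|^2$ are $O(1/n)$. By~\eqref{eq:Z} and~\eqref{eq:T}, $\|T\|\le\rho\sqrt{1+\rho^2}$. The vector $V^\circ$ is supported on the first and last face, so its $b$-th sine coefficient is $O(\sigma_b/n)$. With $Z(s_b)=O(1/\sigma_b)$ we obtain $\langle ZV^\circ,V^\circ\rangle=O(1/n)$. By~\eqref{eq:normS}, the three correction terms are therefore $O(n^{-1/2})\|V'\|_S$. Finally, $\|V\|_S\ge\langle ZV,V\rangle^{1/2}\ge\sqrt\zeta-O(n^{-1/2})$.\hfill\qed
\end{proof}

The effect occurs for ordinary parameter values. Take $\alpha=1$ and, in physical units, $k_{xx}=4h^2$ and $k_{yy}=k_{xx}/25$. Then $\beta=1/2$, and at $t=1$ we have $\kappa=2\sqrt2$, $\ell=4\sqrt2/3$ and $\tau_\infty=5\sqrt{13}$. This gives $F(1)\approx1.59-2.05<0$. The non-symmetric entries of the unscaled matrix are $\pm2h$ here, so their smallness alone does not guarantee uniform stability.

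The resonance comes from the grid. The only negative term in $F$ carries the factor $\theta$, which is a truncation error of size about $(\xi h)^2/4$ at the physical wave number $\xi$. The continuous half-plane problem corresponds to $\theta=0$ and has a positive symbol for every $\rho$.

\section{Conclusions}\label{sec:concl}
We analysed the MAC scheme with the original Beavers--Joseph condition on rectangles with square cells. For $k_{xx}\le k_{yy}$, the field of values of its interface Schur complement, relative to that of Saffman's model, lies in the disc of radius $\sqrt3/2$ around one. The slip coefficient is arbitrary when the lateral flux is prescribed, and at most $3\sqrt2$ when the lateral pressure is prescribed. Under these assumptions, a solver for Saffman's model yields one for the original model through an iteration with a universal rate. The block triangular preconditioner $\mathcal P_\Sigma$ gives a GMRES rate that depends only on the aspect ratio. For $k_{xx}/k_{yy}>(\sqrt{33}-1)/2$, the scheme is not stable uniformly in the remaining parameters.

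We do not know whether the bound on $\alpha$ can be removed in case (D). The anisotropy ratios between $1$ and $(\sqrt{33}-1)/2$ are covered by neither result. Our analysis assumes exact subdomain solves and is not accompanied by numerical experiments. Inexact solves, general domains and three dimensions are left for future work. For the last two, the proof of Theorem~\ref{th:fov} shows that it suffices to establish Lemma~\ref{lem:key} with any constant smaller than four.

\begin{thebibliography}{99}
\bibitem{BJ} Beavers, G.S., Joseph, D.D.: Boundary conditions at a naturally permeable wall. J. Fluid Mech. 30, 197--207 (1967)
\bibitem{BeikBenzi} Beik, F.P.A., Benzi, M.: Preconditioning techniques for the coupled Stokes--Darcy problem: spectral and field-of-values analysis. Numer. Math. 150, 257--298 (2022)
\bibitem{Bjorstad} Bj{\o}rstad, P.: Fast numerical solution of the biharmonic Dirichlet problem on rectangles. SIAM J. Numer. Anal. 20, 59--71 (1983)
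\bibitem{Boon} Boon, W.M.: A parameter-robust iterative method for Stokes--Darcy problems retaining local mass conservation. ESAIM Math. Model. Numer. Anal. 54, 2045--2067 (2020)
\bibitem{BHW} Boon, W.M., Hu, X., Wang, X.: Parameter-robust preconditioners for the Stokes--Darcy coupled problem without fractional operators. arXiv:2501.06369 (2025)
\bibitem{BKKM} Boon, W.M., Koch, T., Kuchta, M., Mardal, K.-A.: Robust monolithic solvers for the Stokes--Darcy problem with the Darcy equation in primal form. SIAM J. Sci. Comput. 44, B1148--B1174 (2022)
\bibitem{Cai} Cai, M., Mu, M., Xu, J.: Preconditioning techniques for a mixed Stokes/Darcy model in porous media applications. J. Comput. Appl. Math. 233, 346--355 (2009)
\bibitem{RR} Cao, Y., Gunzburger, M., He, X., Wang, X.: Robin--Robin domain decomposition methods for the steady-state Stokes--Darcy system with the Beavers--Joseph interface condition. Numer. Math. 117, 601--629 (2011)
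\bibitem{CGHW} Cao, Y., Gunzburger, M., Hua, F., Wang, X.: Coupled Stokes--Darcy model with Beavers--Joseph interface boundary condition. Commun. Math. Sci. 8, 1--25 (2010)
\bibitem{CaoWang} Cao, Y., Wang, X.: The Beavers--Joseph interface boundary condition is well approximated by the Beavers--Joseph--Saffman--Jones interface boundary condition. SIAM J. Appl. Math. 82, 1020--1044 (2022)
\bibitem{ChaoLi} Chao, Z., Li, T.: An efficient coupled block preconditioner for the Marker-and-Cell discretization of the Stokes--Darcy equations. arXiv:2610.34692 (2026)
\bibitem{CLS} Chidyagwai, P., Ladenheim, S., Szyld, D.B.: Constraint preconditioning for the coupled Stokes--Darcy system. SIAM J. Sci. Comput. 38, A668--A690 (2016)
\bibitem{EDR} Eggenweiler, E., Discacciati, M., Rybak, I.: Analysis of the Stokes--Darcy problem with generalised interface conditions. ESAIM Math. Model. Numer. Anal. 56, 727--742 (2022)
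\bibitem{EES} Eisenstat, S.C., Elman, H.C., Schultz, M.H.: Variational iterative methods for nonsymmetric systems of linear equations. SIAM J. Numer. Anal. 20, 345--357 (1983)
\bibitem{GHLM} Gallou\"et, T., Herbin, R., Latch\'e, J.-C., Mallem, K.: Convergence of the MAC scheme for the incompressible Navier--Stokes equations. arXiv:1701.04553 (2017)
\bibitem{GreifHe} Greif, C., He, Y.: Block preconditioners for the Marker-and-Cell discretization of the Stokes--Darcy equations. SIAM J. Matrix Anal. Appl. 44, 1540--1565 (2023)
\bibitem{HKLR} Henr\'iquez, E., Kuchta, M., Lee, J.J., Rhebergen, S.: Preconditioning of a hybridizable discontinuous Galerkin method for the coupled Stokes--Darcy system. arXiv:2604.22641 (2026)
\bibitem{HouQin} Hou, Y., Qin, Y.: On the solution of coupled Stokes/Darcy model with Beavers--Joseph interface condition. Comput. Math. Appl. 77, 50--65 (2019)
\bibitem{Johnson} Johnson, K.L.: Contact Mechanics. Cambridge University Press (1985)
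\bibitem{Meleshko} Meleshko, V.V.: Selected topics in the history of the two-dimensional biharmonic problem. Appl. Mech. Rev. 56, 33--85 (2003)
\bibitem{Pearcy} Pearcy, C.: An elementary proof of the power inequality for the numerical radius. Michigan Math. J. 13, 289--291 (1966)
\bibitem{Saffman} Saffman, P.G.: On the boundary condition at the surface of a porous medium. Stud. Appl. Math. 50, 93--101 (1971)
\bibitem{Shin} Shin, D., Strikwerda, J.C.: Inf-sup conditions for finite-difference approximations of the Stokes equations. J. Austral. Math. Soc. Ser. B 39, 121--134 (1997)
\bibitem{SR} Strohbeck, P., Rybak, I.: Efficient preconditioners for coupled Stokes--Darcy problems with MAC scheme: spectral analysis and numerical study. arXiv:2404.18639 (2024)
\end{thebibliography}

\end{document}
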